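# Partial Mean Processes with Generated Regressors and No Trimming: A Uniform Expansion and the Exact Overlap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee (2018) obtains a uniform expansion for a three-step estimator of a partial mean with generated regressors. It applies on a trimmed set where the joint density $f$ of the treatment and the control variable is smooth and bounded away from zero. We prove an expansion with the same three terms for the untrimmed partial mean. The density may vanish and needs no derivatives; a doubling condition suffices. With an accurate enough first step, the estimator is minimax at every such design. For a $d_t$-dimensional treatment and $r$ derivatives, the usual rate $n^{-r/(2r+d_t)}$ is attainable if and only if $\int f(t,v)^{-r/(r+d_t)}dv<\infty$. This is weaker than finiteness of the usual asymptotic variance. In a triangular model with a Gaussian first stage the condition reads $R^2>r/(2r+1)$, and we find the minimax exponent for every $R^2$.

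## 1 Introduction

This paper concerns continuous treatment effects when some individuals are very unlikely to receive the treatment value of interest. Let $Y$ be an outcome, $T\in\mathbb R^{d_t}$ a treatment and $W$ a weight. Let $V=v_0(T,S)\in\mathbb R^{d_v}$ be a control variable, where $S$ is observed and $v_0$ must be estimated. The partial mean process is

$$\theta(y,t)=\mathbb E[m_y(t,V)W],\qquad m_y(t,v)=F_{Y|TV}(y|t,v).\tag{1}$$

If $W=1$ and $T$ is independent of the potential outcomes given $V$, then $\theta(\cdot,t)$ is the distribution function of the potential outcome $Y(t)$.

The main theorem of Lee (2018, Theorem 2) splits the error of a three-step estimator into one term for each step, uniformly in $(y,t)$. Its target is a trimmed version of (1), which keeps only those $v$ where $f=f_{TV}$ exceeds a fixed threshold. When $f$ vanishes somewhere, this yields only bounds on the distribution of $Y(t)$, even if that distribution is point identified. In triangular models $f$ commonly vanishes at the ends of the support of $V$. This is the *edge effect* of Imbens and Newey (2009).

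We remove the trimming and obtain three results.

First, the uniform expansion holds for (1) itself (Theorem 2). The lower bound on $f$ is replaced by a doubling condition, which permits zeros of any polynomial order. No derivatives of $f$, $\mathbb E[W|V]$ or $v_0$ are needed. The second-order remainder terms are also smaller than Lee's.

Second, we determine how much overlap is needed (Theorems 1 and 3). Without trimming, the usual asymptotic variance is of order $\int f(t,v)^{-1}dv$. The condition that actually governs the problem is

$$\int f(t,v)^{-\kappa}dv<\infty,\qquad \kappa=\frac{r}{r+d_t}<1,\tag{2}$$

where $r$ is the smoothness in $t$. Under (2) the estimator converges weakly at the usual rate. If (2) fails, no estimator has that rate, and ours attains the best rate that remains.

Third, we find the exact cost of the edge effect (Corollary 1). For a Gaussian first stage and $r=2$, the usual variance is finite only if $R^2>1/2$. The rate $n^{-2/5}$ is attainable exactly when $R^2>2/5$.

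A heuristic explains (2). If the treatment bandwidth $h(v)$ depends on $v$, the bias is of order $\int h(v)^rdv$ and the variance is of order $\int\{nh(v)^{d_t}f(t,v)\}^{-1}dv$. The best choice is $h(v)\propto f(t,v)^{-1/(r+d_t)}$. It makes both integrals proportional to (2).

Section 2 defines the estimator, Section 3 states the theorems, and Section 4 gives examples. Section 5 concludes. All proofs are in the Appendix. We write $|\cdot|$ for the maximum norm and $\nabla$ for the gradient in $v$.

### 1.1 Related Literature

Partial means originate with Newey (1994). The closest work is Lee (2018), from which we take the three-step structure and the division of the first-step effect into regressor and argument terms. That paper builds on Mammen, Rothe and Schienle (2012) and Hahn and Ridder (2013). Imbens and Newey (2009) relate the edge effect to the first-stage $R^2$ and bound the error of a series estimator, without a matching lower bound.

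Recent work on generated regressors includes Escanciano and Pérez-Izquierdo (2023) and Escanciano and Gazzei (2026), who treat root-$n$ estimable targets. Wu et al. (2026) treat a regression function with a density bounded away from zero. For continuous treatments with observed controls, Kennedy et al. (2017), Colangelo and Lee (2020), Bonvini and Kennedy (2022) and Ai, Huang and Zhang (2026) assume strict overlap. Branson et al. (2023) study a trimmed target.

For discrete treatments, weak overlap is studied by Khan and Tamer (2010), Armstrong and Kolesár (2021) and Mou et al. (2023). There the first inverse moment of the propensity score decides whether the usual rate is attainable, which corresponds to $d_t=0$ in (2).

Several of our tools are borrowed. Donoho (1994) describes the minimax risk for linear functionals through a modulus of continuity; Theorem 3 in effect evaluates that modulus for (1). Design-dependent bandwidths appear in Fan and Gijbels (1992) and Gaïffas (2005), doubling designs in Schmidt-Hieber and Zamolodtchikov (2024), and cross-fitting in Chernozhukov et al. (2018). To our knowledge, the untrimmed expansion, criterion (2) and the edge exponent are new.

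## 2 Setup and Estimation

We observe $n$ i.i.d. copies of $(Y,T,S,W)$. Let $X=(T,V)$ and $\mathcal V=[0,1]^{d_v}$. The treatment values of interest form a compact subset $\mathcal T^*$ of a bounded open set $\mathcal T$. Fix integers $r\ge1$ and $p>d_v$, and constants $M\ge2$ and $s_0\in(0,1)$. Put

$$a=1-d_v/p,\qquad \ell(v)=\mathbb E[W|V=v]f_V(v).$$

For $x=(t,v)$, define the window

$$A(x,s)=\{(t',v'):|t'-t|\le s^{1/r},\ |v'-v|\le s^{1/p}\}.$$

**Assumption 1 (Design).**
(i) $V\in\mathcal V$, $|W|\le M$, $f_V\le M$, and $f\le M$ on $\mathcal T\times\mathcal V$.
(ii) For all $x\in\mathcal T\times\mathcal V$ and $s\le s_0$,

$$\Pr(X\in A(x,2s))\le M\Pr(X\in A(x,s)),\qquad \Pr(X\in A(x,s_0))\ge1/M.$$

Part (ii) holds if $f$ is bounded above and below. It also holds if $f\asymp|q(t,v)|^\alpha$ for a nonzero polynomial $q$ and any $\alpha>0$. Indeed, by rescaling and finite dimensionality, the average of $|q|^\alpha$ over a rectangle is comparable to its maximum over any fixed dilate of that rectangle.

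**Assumption 2 (Smoothness).** On $\mathcal T\times\mathcal V$, the derivatives of $m_y$ in $t$ up to order $r$, and in $v$ up to order $p$, are bounded by $M$ for all $y$.

Let $k$ be a symmetric $C^\infty$ density that is positive exactly on $(-1,1)$ and nonincreasing on $[0,1]$. Let $K$ be its product kernel on $\mathbb R^{d_t+d_v}$. Let $z(u,w)$ list the monomials of degree below $r$ in $u$ and below $p$ in $w$, starting with $1$. For any function $\varphi$, write

$$\varphi_{x,s}(t',v')=\varphi\big((t'-t)/s^{1/r},\,(v'-v)/s^{1/p}\big).$$

The tuning parameter is a base bandwidth $h$. Set $\lambda=h^{r+d_t}$.

**Step 1 (Generated regressor).** Split the sample into a fixed number of folds of comparable size. Compute $\hat V_i=\hat v(T_i,S_i)\in\mathcal V$, where $\hat v$ is any estimator fitted outside the fold of $i$. Let $\hat X_i=(T_i,\hat V_i)$.

**Step 2 (Regression).** Let $\hat s=\hat s(x)$ be the unique solution of

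$$s^a\,\frac1n\sum_{i=1}^nK_{x,s}(\hat X_i)=\lambda.\tag{3}$$

Regress $\mathbf 1\{Y_i\le y\}$ on $z_{x,\hat s}(\hat X_i)$ with weights $K_{x,\hat s}(\hat X_i)$. Call the intercept $\hat m_y(x)$.

**Step 3 (Partial mean).** Average over all observations:

$$\hat\theta(y,t)=\frac1n\sum_{i=1}^n\hat m_y(t,\hat V_i)W_i.$$

Equation (3) says that the local treatment bandwidth is $h\hat f(x)^{-1/(r+d_t)}$, where $\hat f$ is the kernel density estimate from the same window.

For the population counterparts, let $\nu(x,s)=\mathbb EK_{x,s}(X)$ and $G(x,s)=\mathbb E(Kzz')_{x,s}(X)$. Let $s(x)$ solve $s^a\nu(x,s)=\lambda$. Write $b(x)=s(x)^{1/p}$, $\nu(x)=\nu(x,s(x))$ and $G(x)=G(x,s(x))$. With $\iota=(1,0,\dots,0)'$, define

$$J_x=\iota'G(x)^{-1}(Kz)_{x,s(x)},\qquad \gamma_t=\int_{\mathcal V}J_{(t,v)}\,\ell(v)\,dv,\qquad I_t(h)=h^{-r}\int_{\mathcal V}s(t,v)\,dv.$$

The nonrandom function $\gamma_t$ takes the place of the inverse density weight. The index $I_t(h)$ measures the lack of overlap.

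**Assumption 3 (Bandwidth).** $h\to0$ and $nh^{r+d_t}/\log n\to\infty$.

**Assumption 4 (Accuracy).** For some nonrandom function $\varepsilon_n$, we have $|\hat V_i-V_i|\le\varepsilon_n(V_i)$ for all $i$ with probability approaching one, and

$$\xi_n=\sup_{t\in\mathcal T^*,\,v\in\mathcal V}\varepsilon_n(v)/b(t,v)\to0.$$

For constant $\varepsilon_n$, Lemma A.1 gives $\xi_n\le C\varepsilon_nh^{-r/p}$. The assumption also lets the first step be less accurate where data are sparse.

The last assumption is needed only to express limits through $f(t,\cdot)$. The expansion does not use it.

**Assumption 5 (Regularity at $t$).** $f$ is continuous on $\mathcal T\times(0,1)^{d_v}$. For all $v$ and $0<\eta\le s_0$,

$$\int_{|t'-t|\le\eta}f(t',v)\,dt'\ge\eta^{d_t}f(t,v)/M.$$

The inequality excludes narrow spikes at $t$. It holds in the polynomial examples above, for the same reason as doubling.

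## 3 Asymptotic Results

### 3.1 Observable regressors

Let $K^*$ be the equivalent kernel of a local polynomial of degree $r-1$ in $t$. For $r\le2$ it is the product of the kernels $k$.

**Theorem 1 (Weak Convergence).** *Let $\hat V=V$, fix $t\in\mathcal T^*$, and let Assumptions 1 and 2 hold.*

*(I) Suppose that Assumptions 3 and 5 and condition (2) hold. Let $nh^{2r+d_t}\to0$ and $nh^{d_t+2rd_v/p}/\log^2n\to\infty$. Then $\sqrt{nh^{d_t}}\{\hat\theta(\cdot,t)-\theta(\cdot,t)\}$ converges weakly in $l^\infty(\mathbb R)$ to a centered Gaussian process with covariance*

$$\int K^{*2}\int_{\mathcal V}\big(m_{y_1\wedge y_2}-m_{y_1}m_{y_2}\big)(t,v)\,\frac{\ell(v)^2}{f(t,v)^{\kappa}}\,dv.\tag{4}$$

*(II) Suppose instead that $\ell\ge1/M$ and that $m_y(t,\cdot)$ is bounded away from $0$ and $1$. Let $u_n=nh^{2r+d_t}I_t(h)$ satisfy $1/\log n\le u_n\to0$. Then $\{\hat\theta(y,t)-\theta(y,t)\}/\sigma_n\Rightarrow N(0,1)$, where*

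$$\sigma_n^2=n^{-1}\mathbb E\big[\gamma_t^2m_y(1-m_y)(X)\big]\asymp I_t(h)/(nh^{d_t}).$$

The covariance in Lee's Theorem 1 has $f^{-1}$ in place of $f^{-\kappa}$ and is integrated over the trimmed set. Part (II) shows that asymptotic normality survives even when (2) fails.

### 3.2 Generated regressors

Define the first-step error

$$e=\{\hat v(T,S)-V\}\,\mathbf 1\{|\hat v(T,S)-V|\le\varepsilon_n(V)\}.$$

The indicator is redundant if the accuracy bound holds on the whole support. Let $\mathbb E^*$ integrate over a new observation with the first-step estimates held fixed, averaging over folds in proportion to their sizes. The influence of the first step is

$$\begin{aligned}\Delta_{yt}={}&\mathbb E^*\Big[e'\Big\{\big(F_{Y|TS}(y|T,S)-m_y(X)\big)\nabla\gamma_t(X)-\gamma_t(X)\nabla m_y(X)\Big\}\Big]\\&+\mathbb E^*\big[e'\,\nabla m_y(t,V)\,W\big].\end{aligned}$$

The first line comes from using $\hat V$ as a regressor, and the second from using it as an argument. The difference $F_{Y|TS}-m_y$ is the *index bias*. Our main result follows.

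**Theorem 2 (Stochastic Expansion).** *Let Assumptions 1–4 hold. There is a constant $C$ such that, with probability approaching one, for all $y\in\mathbb R$ and $t\in\mathcal T^*$,*

$$\begin{aligned}\hat\theta(y,t)-\theta(y,t)={}&\frac1n\sum_{i=1}^n\gamma_t(X_i)\big(\mathbf 1\{Y_i\le y\}-m_y(X_i)\big)+\Delta_{yt}\\&+\frac1n\sum_{i=1}^n\big(m_y(t,V_i)W_i-\theta(y,t)\big)+R_n(y,t),\end{aligned}\tag{5}$$

*where*

$$|R_n(y,t)|\le C\left\{I_t(h)\,h^r+\frac{I_t(h)^a\log n}{nh^{d_t+rd_v/p}}+\xi_n^2\right\}.\tag{6}$$

*Moreover, $\mathbb E\gamma_t(X)^2\le CI_t(h)h^{-d_t}$ and $|\Delta_{yt}|\le C\xi_n$. If the index bias is zero, then $|\Delta_{yt}|\le C\sup_v\varepsilon_n(v)$.*

Theorem 1 therefore holds with generated regressors whenever $\xi_n^2+\sup_y|\Delta_{yt}|$ is of smaller order than the standard deviation.

The three terms of (5) correspond to those of Lee's Theorem 2. Formally replacing $\gamma_t$ by a point mass at $t$ times $\mathbb E[W|V]/f_{T|V}(t|V)$ turns $\Delta_{yt}$ into Lee's $REG$ and $ARG$ terms. Lee's conditions imply $p>r>d_v$. For a first step of uniform accuracy $\varepsilon_n$, the two theorems compare as follows.

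| | Lee (2018), Theorem 2 | Theorem 2 above |
|---|---|---|
| Target | trimmed | untrimmed |
| Density $f$ | smooth, bounded below | bounded, doubling |
| $\mathbb E[W\mid V]$ | $r$ derivatives | bounded |
| First step | entropy condition | cross-fitted |
| Accuracy | $\varepsilon_n=o(h^2)$ | $\varepsilon_n=o(h^{r/p})$ |
| First-step remainder | $\varepsilon_n^2/h^2$ and entropy terms | $\varepsilon_n^2/h^{2r/p}$ |
| Second-step remainder ($I_t$ bounded) | $\log n/(nh^{d_t+d_v})$ | $\log n/(nh^{d_t+rd_v/p})$ |

The first term of (6) is the smoothing bias. We bound it and do not compute its leading constant. Lee's Theorem 3 obtains a first-step remainder $\varepsilon_n^2/h$ under an additional continuity assumption on the index bias. Our bound is at least as small when $p\ge2r$, without that assumption.

### 3.3 Optimality

Fix $t$ and take $\mathcal T^*=\{t\}$. Let $h_n$ solve $nh^{2r+d_t}I_t(h)=1$, and put

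$$\rho_n=h_n^rI_t(h_n).$$

A feasible version of $h_n$ takes the largest $\lambda\in\{2^{j}:j\in\mathbb Z\}$ for which $n\lambda\int\hat s(t,v)\,dv\le1$.

**Theorem 3 (Minimax Rate).** *Fix $v_0$ and any law of $(T,S,W)$ that satisfies Assumption 1 with $\ell\ge1/M$. Let $\mathcal F$ be the set of conditional laws of $Y$ that satisfy Assumption 2.*

*(I) Use $h_n$ or its feasible version, and let Assumption 4 hold at $h_n$ uniformly over $\mathcal F$. Then, uniformly over $\mathcal F$,*

$$\sup_y|\hat\theta(y,t)-\theta(y,t)-\Delta_{yt}|=O_p(\rho_n+\xi_n^2).$$

*(II) There is $c>0$ such that, for large $n$, every estimator $\tilde\theta$ satisfies*

$$\sup_{\mathcal F}\Pr\big(|\tilde\theta-\theta(0,t)|\ge c\rho_n\big)\ge1/4.$$

*This holds even if $v_0$ and the law of $(T,S,W)$ are known.*

*(III) Under Assumption 5,*

$$n^{r/(2r+d_t)}\rho_n\to\Big(\int_{\mathcal V}f(t,v)^{-\kappa}dv\Big)^{(r+d_t)/(2r+d_t)}\in(0,\infty].$$

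Thus $\rho_n$ is the minimax rate at each design, with no logarithmic gap, provided $\xi_n^2+\sup_y|\Delta_{yt}|=O_p(\rho_n)$. It is the usual rate if and only if (2) holds. The criterion does not involve $p$, so additional smoothness in $v$ cannot relax it.

## 4 Examples

In this section $d_t=d_v=1$ and $W=1$.

### 4.1 Continuous treatment effects

Fix $t$ and let $V=f_{T|S}(t|S)$ be the generalized propensity score of Hirano and Imbens (2004). Then $f(t,v)=vf_V(v)$. Suppose that $V$ has support $[0,1]$ and $f_V\asymp1$, so that arbitrarily small scores occur. Then $\int f^{-1}dv=\infty$, but (2) holds for every $r$.

Let Assumptions 1, 2 and 5 hold. Consider a parametric first step with $\varepsilon_n=n^{-1/2}\log n$. If $p>2r$, then $\xi_n=o((nh)^{-1/2})$ for the bandwidths of Theorem 1(I). The Gaussian limit (4) therefore applies to the population distribution of $Y(t)$, whatever the index bias.

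### 4.2 Control variables in triangular models

Let $Y=\phi(T,\epsilon)$ and $T=\chi(S,\eta)$. Here $\chi$ is strictly increasing in the continuous scalar $\eta$, and the instrument $S$ is independent of $(\epsilon,\eta)$. Imbens and Newey (2009) show that $V=F_{T|S}(T|S)$ is a control variable. It is uniformly distributed, and its index bias is zero.

Write $\bar v=\min(v,1-v)$. Say that the design has *edge exponent* $\alpha\ge0$ if, for every $\delta>0$, there is $C_\delta$ such that

$$C_\delta^{-1}\bar v^{\alpha+\delta}\le f(t,v)\le C_\delta\bar v^{\alpha-\delta}\quad\text{on }\mathcal T\times(0,1).$$

**Corollary 1 (Edge Effect).**

*(I) Under Assumption 1 and edge exponent $\alpha$, we have $\rho_n=n^{-\beta+o(1)}$, where*

$$\beta=\min\left\{\frac r{2r+1},\ \frac{p+1}{2p+p/r+1+\alpha}\right\}.$$

*Under Assumption 2, $\sup_y|\hat\theta-\theta|=O_p(\rho_n)$ for any first step whose uniform accuracy satisfies $\varepsilon_n+\varepsilon_n^2(n\rho_n)^{2\kappa/p}=O(\rho_n)$. The accuracy $\varepsilon_n=n^{-1/2}\log n$ always suffices.*

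*(II) Let $T=S+\eta$ with independent $S\sim N(0,\sigma^2)$ and $\eta\sim N(0,1)$, and put $R^2=\sigma^2/(1+\sigma^2)$. Then Assumptions 1 and 5 hold, and $1+\alpha=1/R^2$. Moreover,*

$$\rho_n=O(n^{-r/(2r+1)})\iff R^2>\frac r{2r+1},\qquad\qquad \int f(t,v)^{-1}dv<\infty\iff R^2>\frac12.$$

For $r=p=2$, the exponent is $2/5$ when $R^2=0.45$, $1/3$ when $R^2=0.25$, and $1/5$ when $R^2=0.1$.

## 5 Conclusion

The uniform expansion of a partial mean with generated regressors needs neither trimming nor a smooth, strictly positive density. With the bandwidth rule (3), weak overlap enters the variance and the remainder through the single index $I_t(h)$. That index also determines the minimax rate.

The results have limits. Doubling implies common support, so we do not cover the partially identified case. Assumption 2 requires known smoothness that holds up to the edge of $\mathcal V$. Our optimality claims concern overlap, and we do not claim that the conditions on first-step accuracy are the weakest possible.

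# Appendix

The idea of the proof is that, under doubling, every window looks like an interior window once moments are divided by its probability. Section A makes this precise. Section B expands $\hat m_y(x)$ uniformly in $x$, averages the expansion, and derives the other results.

## A Preliminaries

**Notation.** The positive constants $c,C$ depend only on the fixed quantities of Section 2, and $n$ is large. Write $B=\int s(t,v)\,dv=h^rI_t(h)$. Let $P_n$ be the sample average and $P=\mathbb E^*$. Put $U_y=\mathbf 1\{Y\le y\}-m_y(X)$ and $\hat U_y=\mathbf 1\{Y\le y\}-m_y(\hat X)$. When $t$ is fixed, we regard $s,b,\nu$ as functions of $v$.

Call $\varphi$ a *test function* if it is $C^\infty$ and vanishes outside $[-1,1]^{d_t+d_v}$. Applying $s\,\partial_s$ or $s^{1/p}\partial_{v_j}$ to $\varphi_{x,s}$ gives $\tilde\varphi_{x,s}$ for another test function $\tilde\varphi$. We call $\tilde\varphi$ a *scaled derivative* of $\varphi$.

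We use two results of van der Vaart and Wellner (1996). They apply to classes with envelope $F$ whose $L^2(Q)$ covering numbers at radius $\delta\|F\|_{Q,2}$ are at most $C\delta^{-C}$ for every $Q$.

* **(E1)** (Theorem 2.14.1.) $\mathbb E\sup_g|(P_n-P)g|\le C(PF^2/n)^{1/2}$.
* **(E2)** (Theorem 2.11.22.) Let the classes $\{g_{ny}\}$ be indexed by a totally bounded semimetric space. Suppose that $PF_n^2=O(1)$, that $PF_n^2\mathbf 1\{F_n>\delta\sqrt n\}\to0$ for each $\delta>0$, and that $\sup_{d(y,y')\le\delta_n}P(g_{ny}-g_{ny'})^2\to0$ whenever $\delta_n\to0$. If the covariances converge, then $\sqrt n(P_n-P)g_{ny}$ converges weakly to a Gaussian process.

The families $\mathbf 1\{Y\le y\}$ and $m_y$ are monotone in $y$. Hence their difference, multiplied by any fixed function, satisfies the covering condition.

**Lemma A.1 (Windows).** *Let Assumption 1 hold and let $\lambda$ be small. The following hold uniformly in $x=(t,v)\in\mathcal T^*\times\mathcal V$.*

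*(i) $ch^r\le s(x)\le C\lambda^c$ and $\lambda\le\nu(x)\le Cb(x)^{d_v}$. Multiplying $\lambda$ by a fixed $N\ge1$ multiplies $s(x)$ by a factor in $[cN^c,N^{1/a}]$.*

*(ii) If $v'\in\mathcal V$ and $|v'-v|\le2b(v)$, then $s(v')\asymp s(v)$ and $\nu(v')\asymp\nu(v)$.*

*(iii) The eigenvalues of $G(x)$ are of order $\nu(x)$.*

*(iv) For each $t$, $\mathcal V$ has a finite partition into dyadic cubes $Q$ whose sides $b_Q$ satisfy $b(v)\asymp b_Q$ on $Q$.*

*(v) For $j\ge1$, the $v$-derivatives of order $j$ of $\log s(t,v)$ are $O(b(x)^{-j})$.*

*Proof.* Since $K_{x,s}\ge c$ on $A(x,s/2)$, doubling gives $\nu(x,s)\asymp\Pr(X\in A(x,s))$. Let $\Psi(s)=s^a\nu(x,s)$ and $D=\log_2M$. The function $\nu(x,\cdot)$ is nondecreasing, so

$$N^a\le\Psi(Ns)/\Psi(s)\le CN^{a+D}\qquad(N\ge1,\ Ns\le s_0).\tag{A.1}$$

(i) By (A.1) and $f\le M$, we have $cs^{a+D}\le\Psi(s)\le Ms^{1/\kappa}$ for small $s$. This bounds $s(x)$. The remaining claims follow from $\nu(x)=\lambda s(x)^{-a}$, from $f_V\le M$, and from (A.1).

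(ii) At $s=s(v)$, each of the windows at $(t,v)$ and $(t,v')$ lies in a fixed dilate of the other. Hence $s^a\nu((t,v'),s)\asymp\lambda$. Now apply (A.1).

(iii) The upper bound is immediate. In rescaled coordinates, $\mathcal T\times\mathcal V$ contains a cube of side $1/2$ with a vertex at the origin. For any unit vector $q$, equivalence of norms gives a point of this cube where $|q'z|\ge c$. By Lipschitz continuity, $\{K(q'z)^2\}_{x,s}\ge c$ on some window $A(x',cs)$ with $x'\in A(x,s)\cap(\mathcal T\times\mathcal V)$. By doubling, that window has probability at least $c\nu(x,s)$.

(iv) This is a Whitney decomposition. Take the maximal dyadic cubes with $b_Q\le\sup_Qb$. They form a finite partition by (i). Maximality gives $\sup_Qb<2b_Q$, and (ii) gives the lower bound.

(v) At a point $x^0$, use the coordinates $(v-v^0)/b(x^0)$ and $\log s$. The derivatives of $\nu(x,s)/\nu(x^0)$ at $(x^0,s(x^0))$ are bounded, because they are combinations of expectations of scaled derivatives of $K$, divided by $\nu(x^0)$. The left side of $a\log s+\log\nu(x,s)=\log\lambda$ has derivative at least $a$ in $\log s$. Implicit differentiation gives the claim. ∎

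We also record an approximation fact. Any $g$ with the smoothness of Assumption 2 is within $Cs$ of a linear combination of $z_{x,s}$ on $A(x,s)\cap(\mathcal T\times\mathcal V)$. To see this, let $\Pi_t$ and $\Pi_v$ be the Lebesgue least squares projections onto polynomials in each variable on this rectangle. They are bounded in supremum norm, and

$$g-\Pi_t\Pi_vg=(g-\Pi_tg)+\Pi_t(g-\Pi_vg)=O(s).\tag{A.2}$$

**Lemma A.2 (Weights).** *For bounded $q$, let $\gamma[q]=\int J_{(t,v)}q(v)\,dv$. Then*

$$\mathbb E\gamma[q](X)^2\le C\lambda^{-1}\int q^2s\,dv,\qquad |\gamma_t|\le C\lambda^{-1}\sup_vs(v),\qquad\mathbb E|J_x(X)|\le C.$$

*Proof.* Let $\mathbf 1_v$ indicate that $X\in A((t,v),s(v))$. By Lemma A.1(iii), $|J_{(t,v)}(X)|\le C\mathbf 1_v/\nu(v)$, and $\mathbb E\mathbf 1_v\le C\nu(v)$. This gives the third bound.

By Lemma A.1(ii), $b(v)\asymp b(V)$ whenever $\mathbf 1_v=1$. Hence $\int\mathbf 1_vb^{-d_v}dv\le C$. Since $b^{d_v}/\nu=s/\lambda$, the second bound follows. Cauchy–Schwarz gives $\gamma[q]^2\le C\int\mathbf 1_vq^2b^{d_v}\nu^{-2}dv$, and taking expectations gives the first. ∎

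**Lemma A.3 (Perturbation).** *There is $g\ge0$, with $r$ derivatives in $t$ and $p$ derivatives in $v$ bounded by $C$, such that $g\le C$, $\int g(t,v)\,dv\ge cB$ and $\mathbb Eg(X)^2\le C\lambda B$.*

*Proof.* Let $v_Q$ be the center of $Q$ and $s_Q=(b_Q/3)^p$. Take $g=\sum_Qs_QK_{(t,v_Q),s_Q}$. The supports are disjoint, which gives the derivative bounds. Also

$$\int g(t,v)\,dv\asymp\sum_Qs_Q|Q|\asymp B,\qquad \mathbb Eg^2\le C\sum_Qs_Q^2\nu(v_Q)\asymp\lambda\sum_Qs_Q|Q|.\qquad∎$$

**Lemma A.4 (Overlap Index).** *Under Assumptions 1 and 5, $I_t(h)\to\int f(t,v)^{-\kappa}dv$ as $h\to0$. Under (2), $s(t,\cdot)/h^r\to f(t,\cdot)^{-\kappa}$ in $L^1$.*

*Proof.* By definition, $s/h^r=\bar f^{-\kappa}$, where $\bar f=\nu/(s^{d_t/r}b^{d_v})$ is a kernel average of $f$ over a shrinking window. Continuity gives $\bar f(v)\to f(t,v)$ at interior points. If (2) fails, Fatou's lemma completes the proof.

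Otherwise, doubling and Assumption 5 give $\bar f\ge c|Q|^{-1}\int_Qf(t,v)\,dv$ on each $Q$. By Jensen's inequality, $s/h^r\le C|Q|^{-1}\int_Qf(t,v)^{-\kappa}dv$ on $Q$. Conditional expectations of one integrable function are uniformly integrable, so the convergence holds in $L^1$. ∎

By Assumption 4, replacing $\hat V$ by $V+e$ changes no observation, with probability approaching one. We make this replacement from now on. Define

$$\zeta(x)=\{\log n/(n\nu(x))\}^{1/2}+\xi_n.$$

Since $\nu\ge\lambda$, Assumptions 3 and 4 give $\sup_x\zeta(x)\to0$.

**Lemma A.5 (Local Moments).** *Let Assumptions 1–4 hold, and fix finitely many test functions $\varphi$. With probability approaching one, the following hold for all $y$, all $x\in\mathcal T^*\times\mathcal V$ and all $s\in[s(x)/2,2s(x)]$, where $\nu=\nu(x)$ and $\zeta=\zeta(x)$:*

$$P_n\varphi_{x,s}(\hat X)=P\varphi_{x,s}(X)+O(\nu\zeta),\qquad P_n[\varphi_{x,s}(\hat X)\hat U_y]=O(\nu\zeta),\tag{A.3}$$

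$$P_n[\varphi_{x,s}(\hat X)\hat U_y]=P_n[\varphi_{x,s}(X)U_y]+P\big[e'\{U_y\nabla\varphi_{x,s}-\varphi_{x,s}\nabla m_y\}(X)\big]+O(\nu\zeta^2),\tag{A.4}$$

$$P_n[Wm_y(t,\hat V)]=P_n[Wm_y(t,V)]+P[We'\nabla m_y(t,V)]+O(\xi_n^2+\log n/n).\tag{A.5}$$

*In addition, for all rectangles $E\subset\mathcal V$ and $\tilde W\in\{1,W\}$,*

$$|(P_n-P)[\tilde W\mathbf 1_E(V)]|\le C\{(|E|\log n/n)^{1/2}+\log n/n\}.\tag{A.6}$$

*Proof.* Suppose a uniformly bounded class is covered by $n^C$ brackets of $L^1(P)$-width $1/n$. Apply Bernstein's inequality to the bracket endpoints and take a union bound. With probability at least $1-1/n$, every $g$ in the class then satisfies

$$|(P_n-P)g|\le C\{(Pg^2\log n/n)^{1/2}+\log n/n\}.\tag{A.7}$$

We apply this within each fold, conditionally on its first-step estimate, and average over folds.

The bracketing condition holds for all classes in the statement. The functions $\varphi_{x,s}$ and $m_y(t,\cdot)$ are Lipschitz in $(x,s)$ with constant $n^C$, because $s\ge c/n$. A $[0,1]$-valued family that is monotone in $y$ needs $O(1/\delta)$ brackets of width $\delta$. Rectangles need polynomially many. Sums and products of bounded classes preserve polynomial bounds. In particular, (A.6) follows from (A.7).

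Let $F(v')=\varphi_{x,s}(T,v')(\mathbf 1\{Y\le y\}-m_y(T,v'))$. Suppose the segment from $X$ to $\hat X$ meets $A(x,s)$. Two applications of Lemma A.1(ii) give $b(t,V)\asymp b(x)$. Hence $|e|\le C\xi_nb(x)$ and $X\in A(x,Cs)$. The latter event has probability at most $C\nu$.

The derivatives of $F$ of order $j\le2$ are $O(b(x)^{-j})$. Therefore

$$PF(V)^2\le C\nu,\qquad P|F(\hat V)-F(V)|^j\le C\nu\xi_n^j\quad(j=1,2),$$

$$P|F(\hat V)-F(V)-e'\nabla F(V)|\le C\nu\xi_n^2.$$

Also $PF(V)=0$. By (A.7), $P_nF(V)=O(\nu\zeta)$ and $(P_n-P)[F(\hat V)-F(V)]=O(\nu\zeta^2)$. This proves (A.4) and the second part of (A.3).

The same argument with $F(v')=\varphi_{x,s}(T,v')$ proves the first part of (A.3). With $F(v')=Wm_y(t,v')$ and $|e|\le\xi_n$, it proves (A.5). ∎

## B Asymptotic Results

### B.1 Proof of Theorem 2 (Generated regressors)

Work on the event of Lemma A.5 for the entries of $Kzz'$ and their scaled derivatives up to order $d_v$. The rest of the argument is deterministic and uniform in $(y,t)$. Let

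$$H(x,s)=P_n[(Kz)_{x,s}(\hat X)\hat U_y],\qquad L(v)=\iota'G(x)^{-1}H(x,s(x))=P_n[J_x(\hat X)\hat U_y].$$

*The bandwidth.* By (A.3), the left side of (3) equals $\Psi(s)\{1+O(\zeta)\}$ on $[s(x)/2,2s(x)]$. Monotonicity and (A.1) give $|\log\{\hat s(x)/s(x)\}|\le C\zeta$.

*The regression.* Let $\hat G=P_n(Kzz')_{x,\hat s}(\hat X)$. Doubling gives $s\,\partial_sG=O(\nu)$, and (A.3) gives $s\,\partial_sH=O(\nu\zeta)$. Hence

$$\hat G=G(x)+O(\nu\zeta),\qquad H(x,\hat s)=H(x,s(x))+O(\nu\zeta^2),\qquad H(x,s(x))=O(\nu\zeta).$$

By Lemma A.1(iii), $\hat G$ is invertible and $\iota'\hat G^{-1}H(x,\hat s)=L(v)+O(\zeta^2)$.

The weights $\hat J=\iota'\hat G^{-1}(Kz)_{x,\hat s}(\hat X)$ reproduce the polynomials $z$ and satisfy $P_n|\hat J|\le C$. By (A.2), $P_n[\hat Jm_y(\hat X)]=m_y(x)+O(s(x))$. Adding the two parts gives

$$\hat m_y(t,v)=m_y(t,v)+L(v)+O\big(s(v)+\zeta(v)^2\big).\tag{B.1}$$

The chain rule, (A.3) and Lemma A.1(iii),(v) also show that

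$$|\partial^jL(v)|\le C\zeta(v)b(v)^{-j}\quad\text{for all derivatives of order }0\le j\le d_v.\tag{B.2}$$

*The average.* By Lemma A.1(ii), $s$, $b$ and $\zeta$ change by bounded factors between $V_i$ and $\hat V_i$. So (B.2) gives $L(\hat V_i)=L(V_i)+O(\zeta(V_i)^2)$.

Each cube of Lemma A.1(iv) has $|Q|\ge c\nu(v_Q)\ge c\lambda$. By (A.6), $P_n\mathbf 1_Q(V)\le C|Q|$. Consequently

$$P_n[(s+\zeta^2)(V)]\le C\bar R,\qquad \bar R=\int(s+\zeta^2)\,dv.$$

Averaging (B.1) now gives

$$\hat\theta(y,t)=P_n[Wm_y(t,\hat V)]+P_n[WL(V)]+O(\bar R).\tag{B.3}$$

Next we replace $P_n[WL(V)]$ by $\int L\ell\,dv$. Let $v^-$ be the lower corner of $Q$. The fundamental theorem of calculus, applied in each coordinate, gives for $v\in Q$

$$L(v)=\sum_{\Gamma\subset\{1,\dots,d_v\}}\int_{Q_\Gamma}\partial_\Gamma L(w_\Gamma,v^-_{-\Gamma})\,\mathbf 1\{w_\Gamma\le v_\Gamma\}\,dw_\Gamma.$$

Here $\partial_\Gamma$ differentiates once in each coordinate of $\Gamma$, $Q_\Gamma$ is the projection of $Q$ on those coordinates, and the empty set contributes $L(v^-)$. By (B.2), this writes $L\mathbf 1_Q$ as a signed mixture of indicators of subrectangles of $Q$, with total mass at most $C\zeta(v_Q)$. Then (A.6) yields

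$$\Big|P_n[WL(V)\mathbf 1_Q(V)]-\int_QL\ell\,dv\Big|\le C\zeta(v_Q)(|Q|\log n/n)^{1/2}\le C\zeta(v_Q)^2|Q|.$$

Summing over $Q$ gives $P_n[WL(V)]=\int L\ell\,dv+O(\bar R)$.

*Linearization.* Apply (A.4) to $Kz$, multiply by $\iota'G(x)^{-1}\ell(v)$, and integrate over $v$:

$$\int L\ell\,dv=P_n[\gamma_t(X)U_y]+P\big[e'\{U_y\nabla\gamma_t-\gamma_t\nabla m_y\}(X)\big]+O(\bar R).$$

Since $e$ and $X$ are functions of $(T,S)$, we may replace $U_y$ by the index bias inside $P$. Combining this with (B.3) and (A.5) proves (5) with $|R_n|\le C\bar R$.

Finally, $1/\nu=s^a/\lambda$, and $\int s^a\,dv\le B^a$ by Jensen's inequality. Hence

$$\bar R\le B+2B^a\log n/(n\lambda)+2\xi_n^2,\tag{B.4}$$

which is (6).

The variance bound is Lemma A.2 with $q=\ell$. That lemma also gives $\mathbb E|\gamma_t|\le C$. The localization in the proof of Lemma A.5 gives $P[|e||\nabla J_x|]\le C\xi_n$. These two bounds imply the claims about $\Delta_{yt}$. ∎

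### B.2 Proof of Theorem 1 (Observable regressors)

Here $\Delta_{yt}=\xi_n=0$. By (E1), the third term of (5) is $O_p(n^{-1/2})$ uniformly in $y$, which is negligible.

**(I)** By Lemma A.4, $I_t(h)$ is bounded. So (6) is $o((nh^{d_t})^{-1/2})$. It remains to check (E2) for $g_{ny}=h^{d_t/2}\gamma_t(X)U_y$. We use the semimetric $\int|m_y-m_{y'}|(t,v)\,dv$, which is totally bounded by monotonicity.

First replace $\ell$ by a continuous function $q$ with compact support in the open set $\{v\in(0,1)^{d_v}:f(t,v)>0\}$. Uniformly on a neighborhood of that support,

$$s^{1/r}/h\to\omega(v)=f(t,v)^{-1/(r+d_t)},\qquad G/\nu\to\int Kzz'.$$

The limit matrix is a Kronecker product. The limiting equivalent kernel is therefore $K^*$ times a kernel in $v$ that integrates to one. A change of variables gives

$$h^{d_t}\gamma[q](t+hu,v)\to\frac{q(v)}{f(t,v)}\,\omega(v)^{-d_t}K^*\big(u/\omega(v)\big)$$

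uniformly, with support in a fixed bounded set of $u$. The envelope is $O(h^{-d_t/2})=o(\sqrt n)$ and has bounded second moment. Since $m_y$ is Lipschitz in $t$ and $f^{-1}\omega^{-d_t}=f^{-\kappa}$, the covariances converge uniformly to (4) with $q$ in place of $\ell$. All conditions of (E2) therefore hold for $\gamma[q]$.

By Lemmas A.2 and A.4,

$$\limsup_n h^{d_t}\mathbb E(\gamma_t-\gamma[q])^2\le C\int(\ell-q)^2f(t,v)^{-\kappa}dv.$$

Under (2), we can choose $q$ to make the right side arbitrarily small. Since $|U_y|\le1$, the conditions of (E2) and the covariance limit pass from $\gamma[q]$ to $\gamma_t$.

**(II)** We first show that $\mathbb E\gamma_t^2\ge cB/\lambda$. Take $g$ from Lemma A.3, constructed with $N\lambda$ in place of $\lambda$. By Lemma A.1(i), $\int g(t,v)\ell(v)\,dv\ge cN^cB$.

The kernel $J_x$ reproduces $z$ under $\mathbb E$, and $\mathbb E|J_x|\le C$. So (A.2) gives $|\mathbb E[\gamma_tg]-\int g\ell\,dv|\le CB$, with $C$ independent of $N$. Fix $N$ large enough that $\mathbb E[\gamma_tg]\ge B$. Then

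$$B^2\le\mathbb E\gamma_t^2\,\mathbb Eg^2\le C\lambda B\,\mathbb E\gamma_t^2.$$

Together with Lemma A.2, this gives $\sigma_n^2\asymp B/(n\lambda)=B^2/u_n$.

Since $n\lambda B\le1$ and $B\ge c\lambda^\kappa$, Lemma A.1(i) gives $B\le\sup_vs\le Cn^{-c}$. Thus $n\lambda=u_n/B$ grows polynomially, and Assumption 3 holds. By (B.4),

$$|R_n|/\sigma_n\le C\big(u_n^{1/2}+B^au_n^{-1/2}\log n\big)\to0.$$

By Lemma A.2, each summand $\gamma_t(X_i)U_{yi}/(n\sigma_n)$ is at most $Cu_n^{-1/2}\sup_vs\to0$ in absolute value. The Lindeberg theorem applies. ∎

### B.3 Proof of Theorem 3 (Optimality)

The map $\lambda\mapsto n\lambda B$ is continuous and strictly increasing. It equals one at $\lambda_n=h_n^{r+d_t}$, where $B=\rho_n$.

**(I)** Let $\lambda\asymp\lambda_n$. Then $B\asymp\rho_n\le Cn^{-c}$, and Assumption 3 holds, as in Section B.2. By (E1) and Lemma A.2, the first and third terms of (5) are $O_p(\{B/(n\lambda)\}^{1/2})=O_p(\rho_n)$ uniformly in $y$. By (B.4), the remainder is $O_p(\rho_n+\rho_n^{1+a}\log n+\xi_n^2)$. This proves the claim for nonrandom $\lambda$.

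The map $\lambda\mapsto n\lambda\int\hat s\,dv$ is also increasing. By Section B.1, $\hat s/s\to1$ uniformly at $\lambda_n/2$ and at $2\lambda_n$. With probability approaching one, the map is therefore below one at the first value and above one at the second. The feasible choice then lies in $(\lambda_n/4,2\lambda_n)$. This interval contains at most three powers of two, and the bound holds for each.

**(II)** Take $g$ from Lemma A.3 at $\lambda_n$. Let $Y\in\{0,1\}$ with

$$\Pr(Y=0\mid T,S,W)=\tfrac12\pm c_1g(T,V).$$

For small $c_1$, both laws belong to $\mathcal F$. Their values of $\theta(0,t)$ differ by at least $cc_1\rho_n$. The Kullback–Leibler divergence between the two samples is at most

$$Cc_1^2\,n\,\mathbb Eg^2\le Cc_1^2\,n\lambda_n\rho_n=Cc_1^2.$$

For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. Any test then errs with probability at least $1/4$ under one of the two laws. Apply this to the test that selects the value nearer to $\tilde\theta$.

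**(III)** The definitions give $\rho_n=n^{-r/(2r+d_t)}I_t(h_n)^{(r+d_t)/(2r+d_t)}$. Apply Lemma A.4. ∎

### B.4 Proof of Corollary 1

**(I)** Take $\lambda=\lambda_n$, and write $\approx$ for equality up to a factor $n^{o(1)}$, uniformly in $v$. Since $b\ge n^{-C}$, the kernel average in Lemma A.4 satisfies $\bar f\approx(\bar v+b)^\alpha$. Hence

$$b^p=s\approx\lambda^\kappa(\bar v+b)^{-\alpha\kappa}.$$

Define $b_*$ by $b_*^{p+\alpha\kappa}=\lambda^\kappa$. The display gives $b\le n^{o(1)}b_*$ everywhere, and $b\approx b_*$ when $\bar v\le b_*$. Thus $\bar v+b\approx\bar v+b_*$. Integrating over $v$ gives

$$B\approx\lambda^\kappa+b_*^{p+1}.$$

If $\alpha\kappa\le1$, the first term dominates, and $n\lambda B=1$ gives $\beta=r/(2r+1)$. Otherwise $B\approx b_*^{p+1}$ and $\lambda=b_*^{p+p/r+\alpha}$, which gives the second exponent. That exponent is the smaller one exactly when $\alpha\kappa>1$.

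The index bias is zero, so $|\Delta_{yt}|\le C\varepsilon_n$. Also $\xi_n\le C\varepsilon_n\lambda^{-\kappa/p}=C\varepsilon_n(n\rho_n)^{\kappa/p}$. Theorem 3(I) gives the upper bound. The accuracy $n^{-1/2}\log n$ suffices because $2\kappa/p<1$ and $\rho_n\ge cn^{-r/(2r+1)}$.

The two laws in Section B.3 are triangular models. They arise from $Y=\mathbf 1\{U>\frac12\pm c_1g(T,V)\}$ with $\epsilon=(U,V)$ and an independent uniform $U$. The lower bound therefore holds within the model.

**(II)** Let $\Phi$ be the standard normal distribution function and $q=\Phi^{-1}(v)$. Then

$$f(t,v)=(2\pi\sigma^2)^{-1/2}\exp\{-(t-q)^2/(2\sigma^2)\}.$$

By Mills' ratio, $\partial\log f/\partial\log v\to\sigma^{-2}$ as $v\to0$, uniformly in bounded $t$. The edge $v=1$ is symmetric. So $\alpha=\sigma^{-2}=1/R^2-1$.

The same limit shows that, near zero, $f(t,\cdot)$ is increasing and changes by a bounded factor when $v$ doubles. Its integral over $[v-b,v+b]\cap\mathcal V$ is thus of order $bf(t,v+b)$. With $b=s^{1/p}$, the quantity $s^{1/r}|\partial_t\log f(t,v+b)|$ is bounded, because it is $O(s^{1/r}\sqrt{\log(1/s)})$. Hence, near the edge,

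$$\Pr(X\in A(x,s))\asymp s^{1/r}\,b\,f(t,v+b),$$

and doubling follows. Away from the edges, $f$ is bounded above and below. Assumption 5 follows from $f(t+u,v)+f(t-u,v)\ge2e^{-u^2/(2\sigma^2)}f(t,v)$.

Finally, for $\tau>0$,

$$\int_0^1f(t,v)^{-\tau}dv=C\int_{\mathbb R}\exp\Big\{\frac{\tau(t-q)^2}{2\sigma^2}-\frac{q^2}2\Big\}dq.$$

This is finite if and only if $\tau<\sigma^2$. Taking $\tau=\kappa$ and applying Theorem 3(III) gives the first equivalence. Taking $\tau=1$ gives the second. ∎
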